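# Optimal Quantization Scales from One Telescoping Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-training quantization rounds the weights of a network to a scaled grid, and its accuracy depends on the scale. Amboage et al. proved that, under round-to-nearest quantization, their sweep PiSO finds the infimum of a channel's output error in $O(D^2L)$ operations, for $D$ weights and $L$ grid values. We give a simpler proof of the full result. A telescoping sum writes the rounded vector as a prefix sum of one-coordinate steps, at every scale and including ties. This replaces the analysis of decision regions, signs and one-sided limits, and removes the assumption that transition scales are distinct. The same formula also yields an $O(D^2+DL^2)$ implementation.

## 1 Introduction

Post-training quantization (PTQ) stores each weight of a trained model as a grid value times a shared scale. A natural way to choose the scale is to minimize the error in the layer's output on calibration data. Under round-to-nearest (RTN) quantization, this error can be non-convex and discontinuous, and it need not attain its infimum.

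Amboage et al. [1] showed that the problem can nevertheless be solved efficiently. Their main result [1, Propositions C.11 and C.12] says that the error is quadratic on each of finitely many explicit intervals, and that the best clamped minimizer gives the global infimum. The infimum can be approached to any tolerance, and it is attained for the data-free objective. The computation takes $O(D^2L)$ operations.

Their proof starts from the rounding operator and works out where it is constant. This requires a case analysis of its decision regions, a right-continuity argument, and an extension to vectors with distinct transition scales. We go in the opposite direction. We define the sequence of vectors visited by the sweep, and verify with one identity that it gives the RTN assignment at every scale.

**Contributions.** We provide: (1) a short, self-contained proof of the optimality and cost guarantees of [1] (Lemma B.1, Theorem B.2 and Proposition B.3); (2) coverage of coinciding transitions by the same argument; and (3) as a by-product, an $O(D^2+DL^2)$ implementation (Proposition B.4). The sweep and the theorem are due to [1].

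## 2 Background and Related Work

**Notation.** We use the setting of [1]. The grid $\mathbb G\subset\mathbb R$ has $L\ge2$ values, is given in sorted order, and contains $0$. We write $\lfloor y\rceil$ for the grid value nearest to $y$, with ties resolved toward zero. For weights $\mathbf w\in\mathbb R^D$ and a scale $s>0$, let $q(\mathbf w;s):=\lfloor\mathbf w/s\rceil$, coordinate by coordinate.

The matrices $\mathbf X,\tilde{\mathbf X}\in\mathbb R^{N\times D}$ hold the layer inputs in the original and the partly quantized model. Set
$$\mathbf H:=\tilde{\mathbf X}^\top\tilde{\mathbf X},\qquad \mathbf G:=\tilde{\mathbf X}^\top\mathbf X,\qquad c:=\|\mathbf X\mathbf w\|^2 .$$
Costs count exact arithmetic operations and comparisons. As in [1], $\mathbf H$ and $\mathbf G$ are given.

**Post-training quantization.** The squared Frobenius error of a layer is a sum over output channels, each with its own scale. It therefore suffices to study one channel:
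$$E(s):=\|\mathbf X\mathbf w-s\,\tilde{\mathbf X}\,q(\mathbf w;s)\|^2,\qquad E^\ast:=\inf_{s>0}E(s).\tag{1}$$
The case $\mathbf X=\tilde{\mathbf X}=\mathbf I$ is called *data-free*, and the general case *data-aware*.

**Scale selection.** Exact sweeps for the data-free problem appear in Ryan et al. [2] and Idelbayev et al. [3], and Wei et al. [4] determine its complexity for fixed grids. These arguments use the fact that RTN is the best assignment at each scale, which fails for the data-aware objective. We borrow this fact only for Theorem B.2(iv). The least-squares scale for a fixed assignment is standard; see, e.g., [5]. The only earlier proof of the data-aware theorem that we know of is that of [1].

**Sums of steps.** Our ingredients are elementary and have precedents. Quantizers are written as sums of step functions in, e.g., [6]. Optimizing by accepting every profitable increment is classical marginal analysis [7]. Our identity (6) is the same algebra as the relation between increments in [4, Equation (3)]. Proposition B.4 applies cumulative sums over sorted weights, familiar from ternary quantization with a diagonal Hessian [8], to each row of a dense Hessian. It merges one list per midpoint, as in [3].

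## 3 Methods

We define the sweep and outline the argument here. Formal statements and complete proofs are in Appendix B.

### 3.1 Optimal Scales for Channel-wise Quantization

**Edges and steps.** Since $0\in\mathbb G$, adjacent grid values never have opposite signs. Each of the $L-1$ adjacent pairs can thus be written as an *edge* $(a,b)$ pointing away from zero, meaning $|a|<|b|$. Every grid value is reached from $0$ by a unique path of edges.

A *step* moves one coordinate $i$ across one edge $(a,b)$. Its *increment* is $b-a$ and its *transition scale* is $2w_i/(a+b)$. List the $T\le D(L-1)$ steps with positive transition scales in the order
$$\tau_1\ge\dots\ge\tau_T>0,$$
breaking ties arbitrarily. Let $i_j$ and $\delta_j$ be the coordinate and increment of step $j$. Set $\tau_0:=+\infty$ and $\tau_{T+1}:=0$. For $0\le j\le T$, define
$$\mathbf q_j:=\sum_{r=1}^{j}\delta_r\mathbf e_{i_r},\qquad J_j:=\{s>0:\ \tau_{j+1}\le s<\tau_j\},\tag{2}$$
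where $\mathbf e_i$ is the $i$-th standard basis vector. A scale lies in $J_j$ when exactly $j$ of $\tau_1,\dots,\tau_T$ exceed it. Hence these intervals, some possibly empty, partition $(0,\infty)$. The interval $J_0$ is never empty.

**Rounding as a sum of steps.** Lemma B.1 shows that, for every $s>0$,
$$q(\mathbf w;s)=\sum_{1\le r\le T:\ \tau_r>s}\delta_r\mathbf e_{i_r}.\tag{3}$$
This formula says where the assignment is constant, which interval owns each endpoint, and how the assignment changes from one interval to the next.

**One quadratic per interval.** Put $\alpha_j:=\mathbf q_j^\top\mathbf G\mathbf w$, $\beta_j:=\mathbf q_j^\top\mathbf H\mathbf q_j$ and
$$\varphi_j(s):=\|\mathbf X\mathbf w-s\,\tilde{\mathbf X}\mathbf q_j\|^2=c-2\alpha_js+\beta_js^2 .\tag{4}$$
For nonempty $J_j$ with $\beta_j>0$, the *candidate* is
$$s_j^\ast:=\operatorname{clamp}(\alpha_j/\beta_j,\ \tau_{j+1},\ \tau_j),$$
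the point of the closure $\overline{J_j}$ nearest to $\alpha_j/\beta_j$. If $\beta_j=0$, let $s_j^\ast$ be any point of $J_j$.

The best candidate gives $E^\ast$, but it may be an excluded endpoint. Every $\varphi_j$ is convex and equals $c$ at zero, so shrinking the candidate by a fraction $\theta$ costs at most $\theta(c-E^\ast)$ (Theorem B.2).

**Algorithm analysis.** Start from $\alpha_0=\beta_0=0$. With $i=i_j$ and $\delta=\delta_j$,
$$\alpha_j=\alpha_{j-1}+\delta\,(\mathbf G\mathbf w)_i,\qquad \beta_j=\beta_{j-1}+2\delta\,\mathbf H_{i,:}\mathbf q_{j-1}+\delta^2H_{ii}.\tag{5}$$
These are the updates of [1], except that we read one row of $\mathbf H$ instead of maintaining the vector $\mathbf H\mathbf q_j$. A single count then covers both dense and diagonal $\mathbf H$ (Proposition B.3).

Grouping the steps by edge reduces the cost to $O(D^2+DL^2)$ (Proposition B.4). When $L^2\le D$, this is the same order as evaluating $E$ at one scale from a dense $\mathbf H$.

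### 3.2 Group-wise Quantization

Apart from Theorem B.2(iv), the proofs use only that the target $\mathbf X\mathbf w$ is a fixed vector. It can be replaced by any $\mathbf y$, with $\tilde{\mathbf X}^\top\mathbf y$ in place of $\mathbf G\mathbf w$ and $c=\|\mathbf y\|^2$. This covers each single-scale subproblem of the independent and sequential group objectives of [1].

### 3.3 Comparison with the Original Proof

When $T\ge1$ and the transition scales are distinct, our intervals, quadratics and candidates are exactly those of [1, Proposition C.11]. The arguments differ as follows.

| Task | In [1] | Here |
|---|---|---|
| Identify the rounded value | Compare left, right and distant grid values, then split midpoints by sign (Lemma C.8) | One telescoping sum, giving (3) |
| Assign the endpoints | Prove right-continuity, by sign (Corollary C.9) | Strict inequality in (3) |
| Pass to vectors | Assume distinct transitions (Corollary C.10) | Already in (3), without that assumption |
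| Approach the infimum | Treat zero and right endpoints separately, with an expansion in $\varepsilon$ | First minimizing index and one convexity inequality |
| Data-free attainment | Prove continuity of $E$ at each transition | Definition of rounding |
| Cost | Three running quantities, with a separate diagonal update | Two running quantities and one count |

## 4 Conclusion

The guarantees of PiSO follow from the fact that RTN takes exactly those steps away from zero that strictly reduce the rounding error. Once this is written as a sum, what remains is to minimize finitely many parabolas.

**Limitations and future work.** As in [1], optimality is over scales with RTN assignments, not over scales and assignments jointly. Our bounds are operation counts in exact arithmetic, and we report no experiments. Proposition B.4 uses a table of size $O(D^2)$ per channel, so its practical benefit remains to be measured.

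## Appendix A. Implementation Details

**Algorithm 1** (the sweep of [1] in our notation, with tolerance $0<\theta<1$).

1. Order the steps and compute $\mathbf G\mathbf w$.
2. Set $\mathbf q\leftarrow\mathbf 0$ and $\alpha,\beta\leftarrow0$. Record the index $k=0$, the candidate $\tau_1+1$ and the score $0$.
3. For $j=1,\dots,T$:
   - Update $\alpha$ and $\beta$ by (5), then add $\delta_j$ to coordinate $i_j$ of $\mathbf q$.
   - If $\tau_{j+1}<\tau_j$ and $\beta>0$, compute $s_j^\ast$ and its score $\beta(s_j^\ast)^2-2\alpha s_j^\ast$. If this score is strictly below the recorded one, record it together with $k=j$ and $s_j^\ast$.
4. Return $s_k^\ast$ and $\hat s=\max\{\tau_{k+1},(1-\theta)s_k^\ast\}$.

Intervals with $\beta_j=0$ are not scored, because their error is $c$, the same as on $J_0$.

**Coinciding transitions.** If $\tau_j=\tau_{j+1}$, then $J_j$ is empty and is not scored. The updates (5) are algebraic identities for the vectors in (2), so they hold whether or not $\mathbf q_j$ is the rounding at any scale.

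**Negative scales.** The error (1) for weights $\mathbf w$ at scale $-s$ equals the error for $-\mathbf w$ at scale $s$. To allow both signs, run the sweep on $\mathbf w$ and on $-\mathbf w$, negate the second scale, and keep the better result. The same reduction is used in [4].

## Appendix B. Proofs

We first prove the step formula, then optimality, then the cost bounds. No outside result on quantization is used.

**Lemma B.1 (Step formula).** *Equation (3) holds for every $s>0$.*

*Proof.* Fix a coordinate $i$ and let $y=w_i/s$. Define the *gain* of an edge $(a,b)$ as
$$(y-a)^2-(y-b)^2=(b^2-a^2)\Bigl(\frac{2y}{a+b}-1\Bigr).\tag{6}$$
Along the path from $0$ to $g\in\mathbb G$, the gains telescope to $y^2-(y-g)^2$. So the grid values nearest to $y$ are the ends of the paths of largest total gain.

Since $b^2>a^2$, an edge has positive gain exactly when $2y/(a+b)>1$, that is, when its midpoint lies strictly between $0$ and $y$. These edges themselves form a path from $0$, possibly empty. It collects all the positive gains and nothing else, so its total is largest. Any other path with the same total must contain it, and hence ends farther from zero. This path therefore ends at $\lfloor y\rceil$.

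Thus $\lfloor w_i/s\rceil$ is the sum of $b-a$ over the edges with $2w_i/(a+b)>s$, which is coordinate $i$ of (3). ∎

**Theorem B.2 (Optimality of the sweep).** *Let $j$ range over the indices with $J_j\neq\emptyset$. Let $k$ be the smallest such index minimizing $\varphi_j(s_j^\ast)$.*

*(i) On $J_j$, we have $q(\mathbf w;s)=\mathbf q_j$, and $E$ equals the convex quadratic $\varphi_j$.*

*(ii) $\displaystyle\inf_{J_j}E=\min_{\overline{J_j}}\varphi_j=\varphi_j(s_j^\ast)$.*

*(iii) $E^\ast=\min_j\varphi_j(s_j^\ast)$, and $E^\ast$ is attained if some minimizing index has $s_j^\ast\in J_j$. In all cases, for $0<\theta<1$, the scale $\hat s:=\max\{\tau_{k+1},(1-\theta)s_k^\ast\}$ lies in $J_k$ and satisfies*
$$E(\hat s)-E^\ast\le\theta\,(c-E^\ast).$$
*The gap is thus below any given $\eta>0$ once $\theta$ is small enough.*

*(iv) In the data-free case, $E^\ast$ is attained at $s_k^\ast$.*

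*Proof.* (i) For $s\in J_j$, the steps with $\tau_r>s$ are $r=1,\dots,j$. Apply Lemma B.1 and (4). Convexity holds because $\beta_j=\|\tilde{\mathbf X}\mathbf q_j\|^2\ge0$.

(ii) If $\beta_j=0$, then $\tilde{\mathbf X}\mathbf q_j=\mathbf 0$ and $\varphi_j\equiv c$. Otherwise, $\varphi_j(s)=\beta_j(s-\alpha_j/\beta_j)^2+\text{const}$. In both cases $s_j^\ast$ minimizes $\varphi_j$ on $\overline{J_j}$. A polynomial has the same infimum on a set as on its closure, so (i) gives the claim.

(iii) The first sentence follows from (i) and (ii), since the $J_j$ cover $(0,\infty)$. In particular, $E^\ast\le c$, as $\varphi_0\equiv c$.

Next, $s_k^\ast>0$. Indeed, $s_0^\ast\in J_0$, and if $k>0$, the minimality of $k$ gives $\varphi_k(s_k^\ast)<c=\varphi_k(0)$.

Both entries of the maximum defining $\hat s$ are therefore less than $\tau_k$, and the second is positive, so $\hat s\in J_k$. Since $\tau_{k+1}\le s_k^\ast$, we can write $\hat s=(1-\lambda)s_k^\ast$ with $0\le\lambda\le\theta$. By convexity,
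$$E(\hat s)=\varphi_k(\hat s)\le(1-\lambda)\varphi_k(s_k^\ast)+\lambda\varphi_k(0)=E^\ast+\lambda(c-E^\ast)\le E^\ast+\theta(c-E^\ast).$$

(iv) We have $s_k^\ast>0$, and $\mathbf q_k\in\mathbb G^D$ by (i). Rounding picks a nearest grid value in each coordinate, so
$$E^\ast\le E(s_k^\ast)\le\|\mathbf w-s_k^\ast\mathbf q_k\|^2=\varphi_k(s_k^\ast)=E^\ast.\qquad∎$$

It remains to count operations. Write $\operatorname{nnz}(\mathbf H)$ for the number of nonzero entries of $\mathbf H$, stored row by row.

**Proposition B.3 (Cost of the sweep).** *The updates (5) are correct. Given $\mathbf G\mathbf w$ and the ordered steps, the sweep takes $O\bigl(L(D+\operatorname{nnz}(\mathbf H))\bigr)$ operations, which is $O(DL)$ for diagonal $\mathbf H$. For any $\mathbf H$, all of Algorithm 1 takes $O(D^2L)$ operations.*

*Proof.* Substituting $\mathbf q_j=\mathbf q_{j-1}+\delta\mathbf e_i$ into the definitions of $\alpha_j$ and $\beta_j$ gives (5), because $\mathbf H$ is symmetric. A step in coordinate $i$ uses one product with row $i$ of $\mathbf H$ and $O(1)$ further operations. Each coordinate has at most $L-1$ steps, which gives the first bound.

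Computing $\mathbf G\mathbf w$ costs $O(D^2)$. The steps of one coordinate, read outward from zero, are already ordered. Merging these $D$ lists costs $O(D)$ per step, even by scanning their heads, and so $O(D^2L)$ in total. ∎

This completes the proof of the main result of [1]. The next proposition is an addition and is not used above.

**Proposition B.4 (A faster dense sweep).** *Algorithm 1 can be implemented in $O(D^2+DL^2)$ operations.*

*Proof.* Relabel the coordinates so that $w_1\ge\dots\ge w_D$. Compute $\mathbf G\mathbf w$ and the row prefix sums
$$P_{i,n}:=\sum_{r=1}^{n}H_{ir},\qquad 1\le i\le D,\quad 0\le n\le D.$$
All of this costs $O(D^2)$.

For an edge $(a,b)$ with $b>0$, its steps are in non-increasing order of transition scale when listed as $i=1,2,\dots$. For $b<0$, the corresponding order is $i=D,D-1,\dots$. Merge these $L-1$ lists by scanning their heads, at cost $O(L)$ per step.

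For each edge $e$, keep a count $n_e$ of the steps taken across it. The coordinates that have crossed $e$ are the first $n_e$ if $b>0$, and the last $n_e$ if $b<0$. Grouping the sum (2) by edge, the current vector $\mathbf q$ satisfies
$$\mathbf H_{i,:}\mathbf q=\sum_{e=(a,b),\ b>0}(b-a)\,P_{i,n_e}+\sum_{e=(a,b),\ b<0}(b-a)\,\bigl(P_{i,D}-P_{i,D-n_e}\bigr).$$
Each of the at most $D(L-1)$ updates (5) therefore costs $O(L)$. ∎

## Appendix C. Low-Dimensional Example

The tolerance in Theorem B.2(iii) cannot be removed, even when $\mathbf X=\tilde{\mathbf X}$. Take
$$\mathbb G=\{-1,0,1\},\qquad \mathbf w=(1,2,3)^\top,\qquad \mathbf X=\tilde{\mathbf X}=\begin{pmatrix}1&0&1\\0&1&0\end{pmatrix}.$$
Then $c=20$. The three steps cross the edge $(0,1)$ in coordinates $3,2,1$, at transition scales $6,4,2$.

| $j$ | $J_j$ | $\mathbf q_j^\top$ | $\alpha_j$ | $\beta_j$ | $s_j^\ast$ | $\varphi_j(s_j^\ast)$ |
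|---|---|---|---|---|---|---|
| 0 | $[6,\infty)$ | $(0,0,0)$ | 0 | 0 | any point of $J_0$ | 20 |
| 1 | $[4,6)$ | $(0,0,1)$ | 4 | 1 | 4 | 4 |
| 2 | $[2,4)$ | $(0,1,1)$ | 6 | 2 | 3 | 2 |
| 3 | $(0,2)$ | $(1,1,1)$ | 10 | 5 | 2 | 0 |

Hence $E^\ast=0$. It is not attained, since $E(s)=5(2-s)^2>0$ on $J_3$ and $E\ge2$ elsewhere. The best candidate, $s_3^\ast=2$, lies in $J_2$ and has error $E(2)=4$. The shrunken scale $\hat s=2(1-\theta)$ has error $20\theta^2$, within the guaranteed $20\theta$.
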